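\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Asc}{\operatorname{Asc}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HH}{\mathcal H}
\newcommand{\Id}{\mathbb I}

\begin{document}

\title{\textbf{Singular ridge regression with nested covariates: how far the training error can rise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the training and characteristic errors of a ridge regression can evolve when covariates are added at a fixed regularization strength. Both errors can increase. In units of the variance of the response, a single increase is at most $(\sqrt5-2)/4$, and this constant is optimal. The supremum of the sum of all the increases is $\frac1{2\pi}\log d+O(1)$, where $d$ bounds the number of covariates, the sample size, or only the effective degrees of freedom. We also characterize, up to absolute constants, all the possible error curves and all the possible lists of increases. No condition is imposed on the covariance matrix of the covariates.
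\end{abstract}

\section{Introduction}

The ridge regression \cite{HK} remains well defined when the covariance matrix of the covariates is singular, so covariates can be added to it indefinitely. Grigoryeva and Ortega \cite{GO} compute in this setup the characteristic error, which is committed when the ridge coefficient is known, as well as the training and testing errors. They then fix the regularization strength $\lambda$ and select a model by following the errors as the number $p$ of covariates grows. Their reading of these curves is the usual one: the training error typically falls with $p$, as it does in their example, and a rise of the testing error signals overfitting.

For ordinary least squares, the training and characteristic errors always fall. A ridge regression only guarantees this for the sum of the error and the penalty. We therefore ask \emph{how much these errors can rise along nested models, and which curves they can follow}. To our knowledge, the question has not been considered before.

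Earlier work on monotonicity concerns other quantities. Kaufman and Rosset \cite{KR} study the degrees of freedom in regularized families whose training error is monotone. The papers \cite{LVM,NVKM} deal with the finite sample testing error, and Chen, Min, Belkin, and Karbasi \cite{CMBK} prescribe the signs of its increments for minimum norm least squares. The increases studied here need neither noise nor estimation error. General principles give two bounds for them, in units of the variance of the response. A Kantorovich type inequality \cite{FMPS} bounds one increase by $1/4$, and convexity bounds the sum of the increases by $2\sqrt p$.

Our first result replaces these bounds by the optimal ones, $(\sqrt5-2)/4$ and $\frac1{2\pi}\log p+O(1)$, and shows that $p$ can be replaced by the effective degrees of freedom. A suitable ordering of the covariates removes all the increases, whereas averaging over all the orderings may leave a logarithmic total. For the lasso the order $\sqrt p$ is attained. Our second result describes the error curves themselves, as generalized Takagi series in the penalized objective, and yields an explicit test for whether a list of numbers can occur as increases.

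The logarithm comes from triangular truncation, whose link with the Rademacher--Menshov theorem is due to Kwapie\'n and Pe\l czy\'nski \cite{KP}. The asymptotic norm of this truncation was found in \cite{ACN}, and the circulant factorization that we use is that of Mathias \cite{M}. The grouping into blocks of doubly exponential length is borrowed from Tandori \cite{T}.

Section~\ref{s2} contains the setup, the sharp bounds, and three examples that relate them to the errors in \cite{GO}. Section~\ref{s3} describes the possible curves. The proofs are in the appendices in Section~\ref{s4}.

\medskip

\noindent{\bf Notation and conventions:} For $u,v$ in a real Hilbert space, $uv^\top$ is the operator $w\mapsto\langle v,w\rangle u$. The identity is $\Id$ and $\preceq$ is the positive semidefinite order. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ is the trace norm, and $s_1\ge s_2\ge\cdots$ are the singular values. The length of an interval $I$ is $|I|$. The letter $C$ denotes absolute constants that may change from line to line.

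\medskip

\noindent{\bf Glossary of symbols.} $T_k$ is the error of the model with $k$ covariates, $J_k$ is its penalized objective, and $G_k$ maps the response to its residual. $\Asc(T)$ is the sum of the increases of $T$. $d_\lambda$ is the number of effective degrees of freedom of the largest model and $N$ is the sample size.

\section{Nested ridge regressions and their total ascent}\label{s2}

\subsection{The setup}

A \emph{problem} consists of a strength $\lambda>0$, a response $y$, and an ordered list of covariates $x_1,\dots,x_p$ in a finite dimensional real Hilbert space $\HH$. It is \emph{normalized} if $\|y\|=1$. The elements of $\HH$ will be random variables for the characteristic error and data vectors for the training error. For $0\le k\le p$, set
\[
J_k:=\min_{\mathbf b\in\mathbb R^k}\Big\{\Big\|y-\sum_{j\le k}b_jx_j\Big\|^2+\lambda\|\mathbf b\|^2\Big\},
\]
and let $T_k$ be the first summand at the minimizer. By the normal equations, the residual is $G_ky$, where
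\begin{equation}\label{G}
G_k:=\Big(\Id+\frac1\lambda\sum_{j\le k}x_jx_j^\top\Big)^{-1},\qquad T_k=\|G_ky\|^2,\qquad J_k=\langle y,G_ky\rangle .
\end{equation}
The operators $G_k$ decrease with $k$, and $0\le T_k\le J_k\le\|y\|^2=T_0$. Their squares need not decrease. We define the \emph{total ascent} and the \emph{effective degrees of freedom} by
\[
\Asc(T):=\sum_{k=1}^p\max(T_k-T_{k-1},0),\qquad d_\lambda:=\tr(\Id-G_p)\le\min(p,\dim\HH).
\]
All errors scale with $\|y\|^2$, so we state the results for normalized problems.

\subsection{A normal form}

The following lemma eliminates the inverses in \eqref{G}. Its proof is in Appendix~\ref{a1}.

\begin{lemma}\label{normal}
Let $n:=p+1$.
\begin{description}
\item[(i)] For every normalized problem there exist a unit vector $\mathbf c\in\mathbb R^n$ and a symmetric matrix $Q$ with $0\preceq Q\preceq\Id$, $Q\mathbf c=\mathbf c$, and $\tr Q\le d_\lambda+1$, such that
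\begin{equation}\label{nf}
J_k=\sum_{j>k}c_j^2,\qquad T_k=\sum_{i,j>k}Q_{ij}c_ic_j,\qquad 0\le k\le p.
\end{equation}
\item[(ii)] Let $\mathbf c\in\mathbb R^n$ be a unit vector with $c_n\ne0$, and let $Q=\mathbf c\mathbf c^\top+P$ with $P\succeq0$, $P\mathbf c=0$, and $\|P\|<1$. For every $\lambda>0$ there is a normalized problem with $\dim\HH=\operatorname{rank}Q$ that satisfies \eqref{nf}.
\end{description}
\end{lemma}

In both parts, write $P=Q-\mathbf c\mathbf c^\top$ and $\mathbf z_k:=(0,\dots,0,c_{k+1},\dots,c_n)^\top-J_k\mathbf c$. These vectors are orthogonal to $\mathbf c$, and
\begin{equation}\label{bridge}
T_k=J_k^2+\mathbf z_k^\top P\mathbf z_k,\qquad \mathbf z_k^\top\mathbf z_l=\min(J_k,J_l)-J_kJ_l .
\end{equation}

\subsection{The properties of the total ascent}

For $m\ge1$, define
\[
\theta_j:=\frac{(2j-1)\pi}{2m},\qquad \Lambda_m:=\frac1m\sum_{j=1}^m\frac1{\sin\theta_j},\qquad \gamma_m:=\frac{\sqrt{4+\Lambda_m^2}-2}{4}<\frac{\Lambda_m}4 .
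\]
Since $1/\sin\theta-1/\theta$ is bounded on $(0,\pi/2]$, we have $\Lambda_m=\frac2\pi\log m+O(1)$. Our first main result is proved in Appendix~\ref{a2}.

\begin{theorem}\label{main}
Fix $\lambda>0$. The following statements hold for normalized problems.
\begin{description}
\item[(i)] If $0\le k_1<l_1\le k_2<l_2\le\dots\le k_m<l_m\le p$, then $\sum_{i=1}^m(T_{l_i}-T_{k_i})\le\gamma_m$. Moreover, $\Asc(T)\le\gamma_{\lfloor p/2\rfloor}$ for $p\ge2$.
\item[(ii)] The constant in the resulting bound $T_l-T_k\le\gamma_1=(\sqrt5-2)/4$, $k<l$, cannot be lowered, even for $p=2$.
\item[(iii)] If $d$ is a positive integer and $d_\lambda\le d$, then $\Asc(T)\le\gamma_{2d}+1$, whatever the value of $p$.
\item[(iv)] For every $m$ there is a problem with $p=2m$, $\dim\HH\le m+1$, and $\Asc(T)\ge\Lambda_m/4-1$.
\end{description}
Consequently, under any one of the constraints $p\le d$, $\dim\HH\le d$, or $d_\lambda\le d$,
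\begin{equation}\label{law}
\sup\Asc(T)=\frac1{2\pi}\log d+O(1).
\end{equation}
\end{theorem}

\begin{remark}\label{standard}\normalfont
Standardizing the covariates does not improve \eqref{law} under the last two constraints. Indeed, a Schur complement computation shows the following fact: if some covariates are multiplied by $M\to\infty$, the error converges to that of the problem obtained by projecting the response and the other covariates onto the orthogonal complement of their span. Now adjoin a unit vector $e\perp\HH$ and fix an integer $r\ge\max_j\|x_j\|^2$. List $M^2$ copies of $e$ and then, for each $j$, $r$ copies of the unit vector $r^{-1/2}x_j+(1-\|x_j\|^2/r)^{1/2}e$. As $M\to\infty$, the errors at the ends of these groups converge to $T_0,\dots,T_p$. The total ascent of a sequence is at least that of any subsequence.
\end{remark}

The next result, proved in Appendix~\ref{a3}, concerns the order in which the covariates enter.

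\begin{proposition}\label{order}
\begin{description}
\item[(i)] The covariates of any problem can be reordered so that $T$ is nonincreasing.
\item[(ii)] For arbitrarily large $p$ there are normalized problems whose error curve $\overline T$, averaged over the $p!$ orderings, satisfies $\Asc(\overline T)\ge\frac1{6\pi}\log p-C$.
\end{description}
\end{proposition}

Convexity alone cannot give \eqref{law}. For any nonnegative convex penalty that vanishes at the origin, strong convexity in the fitted vector shows that consecutive residuals satisfy $\|r_k-r_{k-1}\|^2\le J_{k-1}-J_k$. If $\|y\|=1$, then $\|r_k\|\le1$ and hence $\Asc(T)\le2\sqrt p$. We show in Appendix~\ref{a4} that this order is attained.

\begin{proposition}\label{lasso}
Replace the ridge penalty by the lasso penalty $2\lambda\sum_j|b_j|$. For every $p\ge2$ there is a normalized problem with $\dim\HH=2$ and $\Asc(T)\ge\sqrt p/21$.
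\end{proposition}

\subsection{Examples}

We now apply Theorem~\ref{main} to the errors in \cite{GO}. We take a scalar response. For a vector response the errors of the components add, and so do the upper bounds.

\medskip

\noindent$\blacktriangleright$ {\bf Example A. The characteristic error.} Let $y,x_1,\dots,x_p$ be centered square integrable random variables and let $\HH$ be their span in $L^2$. Then $T_k$ is the characteristic error ${\rm MSE}^\lambda_{\rm char}$ of the first $k$ covariates, $\|y\|^2={\rm Var}(y)$, and $d_\lambda=\tr(\Sigma_{\bf x}(\Sigma_{\bf x}+\lambda\Id)^{-1})$, where $\Sigma_{\bf x}$ is the covariance matrix of the covariates. Every problem is realized by jointly Gaussian variables. Hence the prediction error of a Gaussian linear model can rise by an arbitrarily large multiple of ${\rm Var}(y)$ in total, even though no parameter is estimated. $\blacktriangleleft$

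\medskip

\noindent$\blacktriangleright$ {\bf Example B. The training error with homoscedastic residuals.} Let $\HH=\mathbb R^N$ with $\langle u,v\rangle=\frac1N\sum_iu_iv_i$, and suppose that the data vectors $x_j$ are centered. Then $T_k$ is the training error, and $d_\lambda\le N-1$ is the trace of the matrix $Z_\lambda$ in \cite{GO}. Every problem of dimension at most $N-1$ is realized by centered data, so \eqref{law} holds with $d=N$.

Suppose now that, given the covariates, $y$ has mean $f$ and covariance $\sigma^2\Id$. The conditional total training error of \cite{GO} is
\[
{\rm MSE}^\lambda_{{\rm training}|X}=\|G_kf\|^2+\frac{\sigma^2}N\tr G_k^2 .
\]
The second summand lies in $[0,\sigma^2]$ and is nonincreasing, because the eigenvalues of $G_k$ are. The upper bounds of Theorem~\ref{main} therefore hold in units of $\|f\|^2$, and the lower bounds lose at most $\sigma^2$. $\blacktriangleleft$

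\medskip

\noindent$\blacktriangleright$ {\bf Example C. Polynomial covariates.} Let $x_j$ be the centered and standardized power $\xi^j$, with $\xi$ uniform on $[-1,1]$, as in the numerical illustration of \cite{GO}. We have $G_{k-1}-G_k=vv^\top$, with $v$ a nonzero multiple of $G_{k-1}x_k$, and so
\[
T_k-T_{k-1}=\langle v,y\rangle\,\big\langle\|v\|^2v-2G_{k-1}v,\;y\big\rangle .
\]
This product is positive for some $y$ unless the two linear forms are proportional, that is, unless $x_k$ is an eigenvector of $\sum_{j<k}x_jx_j^\top$. For $k\ge3$ it is not, since it lies outside the span of the earlier covariates and is correlated with $x_{k-2}$. Thus, for every $\lambda>0$ and $k\ge3$, adding $\xi^k$ raises the characteristic error of some polynomial response of degree at most $k$. $\blacktriangleleft$

\section{Description of the ridge error curves}\label{s3}

In this section we pass from the total ascent to the shape of the curve. The natural time variable is the penalized objective $J_k$, which is monotone in $k$.

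\subsection{The attainable curves}

For a closed interval $I\subset[0,1]$, let $V(I)$ be the space of absolutely continuous functions on $[0,1]$ that vanish outside the interior of $I$ and satisfy $\|u\|_V^2:=\int(u')^2<\infty$. Its elements obey
\begin{equation}\label{sup}
\sup|u|\le\tfrac12|I|^{1/2}\|u\|_V .
\end{equation}
Let $\mathcal I$ be the family of the intervals $[t-h,t+h]$ contained in $[h,1-h]$, with $h\in\{\frac14,\frac18,\dots\}$ and $t\in h\mathbb Z$. It includes every dyadic subinterval of $[0,1]$ that contains neither $0$ nor $1$. For $\tau>0$, let $\mathcal G(\tau)$ be the class of functions
\begin{equation}\label{class}
g=\sum_{I\in\mathcal I}g_I,\qquad g_I\in V(I),\qquad \|g_I\|_V\le\tau|I|^{1/2}.
\end{equation}
In words, every interval carries an arbitrary bump whose root mean square slope is at most $\tau$. The series converges uniformly by \eqref{sup}. The following theorem is proved in Appendix~\ref{a5}.

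\begin{theorem}\label{curves}
There exist absolute constants $0<\tau_0<\tau_1$ with the following properties.
\begin{description}
\item[(i)] For every normalized problem there is $g\in\mathcal G(\tau_1)$ such that
\begin{equation}\label{curve}
T_k=\tfrac12\big(J_k+J_k^2+g(J_k)\big),\qquad 0\le k\le p .
\end{equation}
\item[(ii)] For all $g\in\mathcal G(\tau_0)$, $\lambda>0$, and $1=J_0\ge J_1\ge\dots\ge J_p>0$, there is a normalized problem whose penalized objectives are the $J_k$ and whose errors are given by \eqref{curve}.
\end{description}
\end{theorem}

For instance, a tent of slope $\tau_0$ on every dyadic subinterval of $[\frac14,\frac12]$ produces a rescaled copy of the nowhere differentiable Takagi function. Ridge regressions trace the corresponding curve \eqref{curve} on any finite grid.

\subsection{The attainable increases}

We can now decide which increases are possible without any reference to $J$. We say that a problem \emph{realizes} a finite list $\delta_1\ge\delta_2\ge\dots>0$ if there are distinct steps $k_1,k_2,\dots$, in any order, with $T_{k_i}-T_{k_i-1}\ge\delta_i$ for all $i$. Set $m_{-1}:=0$, $m_r:=2^{2^r}$ for $r\ge0$, and
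\[
D_r:=\sum_{m_{r-1}<i\le m_r}\delta_i,\qquad F(\delta):=\Big(\sum_{r\ge0}4^{-r}D_r^2\Big)^{1/2}.
\]
The proof of the following result is in Appendix~\ref{a6}.

\begin{theorem}\label{sizes}
There exist absolute constants $0<\eta_0<\eta_1$ such that, for every $\lambda>0$:
\begin{description}
\item[(i)] Every list realized by a normalized problem satisfies $F(\delta)\le\eta_1$.
\item[(ii)] Every list with $F(\delta)\le\eta_0$ is realized by a normalized problem.
\end{description}
\end{theorem}

\noindent$\blacktriangleright$ {\bf Example A (continued).} By homogeneity, the least variance of the response that is needed to realize a list is comparable to $F(\delta)$. For $m\ge2$ entries equal to $\epsilon$, $F$ is comparable to $m\epsilon/\log m$. As $\epsilon\to0$, the largest number of steps at which the characteristic error rises by $\epsilon\,{\rm Var}(y)$ or more is therefore of order $\epsilon^{-1}\log(1/\epsilon)$.

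The theorem also detects obstructions finer than the growth of partial sums. For $\delta_i=i^{-1}(\log\log(i+15))^{-\alpha}$ with $\alpha\ge0$, the partial sums are always $O(\log m)$, while $D_r$ is of order $2^r(r+1)^{-\alpha}$. The initial segments of this list can be realized with bounded variance if and only if $\alpha>1/2$. $\blacktriangleleft$

\subsection{Numerical illustration}

Take $\HH=\mathbb R^2$, $\lambda=1$, $y=(5,0)$, $x_1=(2,0)$, and $x_2=(5,2)$. The ridge coefficient is $2$ with one covariate and $(1,\frac12)$ with two, which gives
\[
(J_0,J_1,J_2)=(25,\,5,\,5/2),\qquad (T_0,T_1,T_2)=(25,\,1,\,5/4).
\]
The second covariate lowers the penalty from $4$ to $5/4$ at the cost of a worse fit. In the reverse order the errors $25$, $125/36$, $5/4$ decrease, in agreement with Proposition~\ref{order}.

The first constants in Theorem~\ref{main} are $\gamma_1\approx0.059$, $\gamma_2\approx0.112$, and $\gamma_3\approx0.151$. The number $\Lambda_m$ is the Lebesgue constant of interpolation at $m$ Chebyshev nodes, and so $\Lambda_m\le\frac2\pi\log m+1$ \cite{R}. In particular $\gamma_{1000}<0.94$. Although the total ascent is unbounded, more than two thousand covariates are needed for it to reach the variance of the response.

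\section{Appendices}\label{s4}

\subsection{Proof of Lemma \ref{normal}}\label{a1}

\noindent{\bf Part (i).} By the Sherman--Morrison formula, $G_{j-1}-G_j=v_jv_j^\top$ for some $v_j\in\HH$, $1\le j\le p$. Set $v_n:=G_py/\sqrt{J_p}$. The Cauchy--Schwarz inequality gives $v_nv_n^\top\preceq G_p$, and hence $\sum_{j\le n}v_jv_j^\top\preceq\Id$. The Gram matrix $Q$ of $v_1,\dots,v_n$ thus satisfies $0\preceq Q\preceq\Id$ and $\tr Q=d_\lambda+\|v_n\|^2\le d_\lambda+1$.

Let $c_j:=\langle v_j,y\rangle$. Then $c_nv_n=G_py$, so that
\begin{equation}\label{res}
G_ky=\sum_{j>k}c_jv_j .
\end{equation}
This proves \eqref{nf}. The case $k=0$ gives $\|\mathbf c\|=1$ and $Q\mathbf c=\mathbf c$.

\medskip

\noindent{\bf Part (ii).} Take vectors $v_j$ with Gram matrix $Q$, let $\HH$ be their span, and set $y:=\sum_jc_jv_j$. Then $\langle v_j,y\rangle=c_j$ and $\|y\|=1$. The equality $\mathbf u^\top Q\mathbf u=\|\mathbf u\|^2$ holds only for multiples of $\mathbf c$. As $c_n\neq0$, the leading $p\times p$ block of $Q$ has norm less than one.

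Consequently, $G_k:=\Id-\sum_{j\le k}v_jv_j^\top$ is positive definite for $k\le p$. The difference $G_k^{-1}-G_{k-1}^{-1}$ is positive semidefinite of rank at most one, so it equals $\lambda^{-1}x_kx_k^\top$ for some $x_k$. These covariates satisfy \eqref{G} and \eqref{res}, and therefore \eqref{nf}. $\blacksquare$

\subsection{Proof of Theorem \ref{main}}\label{a2}

By \eqref{nf} and $Q\mathbf c=\mathbf c$,
\[
T_k-T_{k-1}=-c_k\Big(Q_{kk}c_k+2\sum_{j>k}Q_{kj}c_j\Big)=-c_k^2+\sum_{j}\sgn(k-j)Q_{kj}c_kc_j .
\]
Let $S\subset\{1,\dots,p\}$, let $S'$ be its complement in $\{1,\dots,n\}$, and set $\beta:=\sum_{k\in S}c_k^2$. When we sum over $k\in S$, the terms with $j\in S$ cancel by antisymmetry. Hence
\begin{equation}\label{Delta}
\Delta(S):=\sum_{k\in S}(T_k-T_{k-1})=-\beta+\sum_{k\in S,\,j\in S'}\sgn(k-j)Q_{kj}c_kc_j .
\end{equation}

Let $\omega(l):=1$ for $l\ge0$ and $\omega(l):=-1$ for $l<0$. We claim that
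\begin{equation}\label{fourier}
\omega(l)=\frac1m\sum_{j=1}^m\frac{\sin((2l+1)\theta_j)}{\sin\theta_j},\qquad -m\le l<m .
\end{equation}
For $l\ge0$ the summand is $1+2\sum_{i=1}^l\cos(2i\theta_j)$, and $\sum_j\cos(2i\theta_j)=0$ when $0<i<m$. Both sides change sign under $l\mapsto-1-l$, which proves the claim.

By \eqref{fourier} and the subtraction formula for the sine, $\omega(a-a')=\mathbf u_a^\top\mathbf u'_{a'}$ for $1\le a\le m$ and $1\le a'\le m+1$, where
\[
\mathbf u_a:=\Big(\frac{(\sin(2a+1)\theta_j,\,-\cos(2a+1)\theta_j)}{\sqrt{m\sin\theta_j}}\Big)_{j\le m},\qquad
\mathbf u'_{a'}:=\Big(\frac{(\cos2a'\theta_j,\,\sin2a'\theta_j)}{\sqrt{m\sin\theta_j}}\Big)_{j\le m}
\]
are vectors in $\mathbb R^{2m}$ of squared norm $\Lambda_m$. The $S\times S'$ block of $Q$ is also a block of $Q-\frac12\Id$, so its norm is at most $\frac12$. We apply this bound to each of the $2m$ coordinates and sum with the Cauchy--Schwarz inequality. For arbitrary labels $a(k)\in\{1,\dots,m\}$ and $a'(j)\in\{1,\dots,m+1\}$, we obtain
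\begin{equation}\label{key}
-\beta+\sum_{k\in S,\,j\in S'}\omega\big(a(k)-a'(j)\big)Q_{kj}c_kc_j\le-\beta+\frac{\Lambda_m}2\sqrt{\beta(1-\beta)}\le\gamma_m .
\end{equation}
For the last inequality, write $\beta=(1-\cos\varphi)/2$ with $0\le\varphi\le\pi$. The middle term becomes $-\frac12+\frac12\cos\varphi+\frac14\Lambda_m\sin\varphi$.

\medskip

\noindent{\bf Part (i).} Let $S$ be a union of at most $m$ disjoint intervals of integers, numbered from left to right. Let $a(k)$ be the number of the interval that contains $k$, and let $a'(j)-1$ count the intervals to the left of $j$. Then $\omega(a(k)-a'(j))=\sgn(k-j)$, so that
\begin{equation}\label{local}
\Delta(S)\le-\beta+\frac{\Lambda_m}2\sqrt{\beta(1-\beta)}\le\gamma_m .
\end{equation}
This is the first assertion. Since $T_1\le T_0$, the steps at which $T$ increases form at most $\lfloor p/2\rfloor$ intervals, which gives the second.

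\medskip

\noindent{\bf Part (ii).} Take $(c_1^2,c_2^2,c_3^2)=\frac1{20}(5+3\sqrt5,\ 10-4\sqrt5,\ 5+\sqrt5)$. Then $J_1^2-J_2^2=\frac35-\frac{\sqrt5}4$. By \eqref{bridge}, the operator $\mathbf z_2\mathbf z_2^\top-\mathbf z_1\mathbf z_1^\top$ on the plane $\mathbf c^\perp$ has trace $c_2^2(c_3^2-c_1^2)=(2-\sqrt5)/20$ and determinant $-c_1^2c_2^2c_3^2=-\sqrt5/200$. Its eigenvalues are thus $1/10$ and $-\sqrt5/20$.

Apply Lemma~\ref{normal}(ii) with $P$ equal to $\rho<1$ times the projection onto the first eigenvector. As $\rho\uparrow1$, the difference $T_2-T_1$ tends to $\frac1{10}-\frac35+\frac{\sqrt5}4=\gamma_1$.

\medskip

\noindent{\bf Part (iii).} Give the index $j$ the mass $c_j^2$. Split $\{1,\dots,n\}$ from left to right into blocks. Each block is the longest available run of mass at most $1/d$, or a singleton if the next index has larger mass. Two consecutive blocks have total mass greater than $1/d$, so there are at most $2d$ blocks.

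Apply \eqref{key} with $m=2d$ and with both labels equal to the number of the block. The coefficients in \eqref{Delta} and \eqref{key} differ only when $k$ and $j$ lie in the same block $B$, which is then not a singleton, and they differ by at most $2$. Put $t_j:=|c_j|Q_{jj}^{1/2}$, so that $|Q_{kj}c_kc_j|\le t_kt_j$. Summing over the blocks that are not singletons,
\[
\Delta(S)-\gamma_{2d}\le2\sum_B\Big(\sum_{k\in B\cap S}t_k\Big)\Big(\sum_{j\in B\cap S'}t_j\Big)\le\frac12\sum_B\Big(\sum_{j\in B}t_j\Big)^2\le\frac{\tr Q}{2d}\le1 .
\]
It remains to note that $\Asc(T)=\max_S\Delta(S)$.

\medskip

\noindent{\bf Part (iv).} Let $n=2m+1$, $c_j=n^{-1/2}$, and $S=\{2,4,\dots,2m\}$. Let $W$ be the $S\times S'$ matrix with entries $\sgn(k-j)/n$. Let $H$ be the symmetric matrix with off-diagonal blocks $W/2$ and $W^\top/2$ and with zero diagonal blocks. Then \eqref{Delta} reads
\[
\Delta(S)=-m/n+\tr(HQ).
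\]
The reflection $j\mapsto n+1-j$ shows that $\mathbf c^\top H\mathbf c=0$. The positive eigenvalues of $H$ are half the nonzero singular values of $W$. There are at most $m$ of them, and none exceeds $\sqrt{m(m+1)}/(2n)\le\frac14$.

Deleting the last column of $nW$ leaves the skew-circulant matrix $(\omega(a-a'))_{a,a'\le m}$. It has the orthogonal eigenvectors $(e^{2\mathrm ia\theta_j})_{a\le m}$, with eigenvalues of modulus $|\sum_{l=0}^{m-1}e^{-2\mathrm il\theta_j}|=1/\sin\theta_j$. The positive eigenvalues of $H$ therefore add up to at least $m\Lambda_m/(2n)$.

Compress $H$ to $\mathbf c^\perp$ and let $\Pi$ be the spectral projection associated with the positive eigenvalues of the compression. By Cauchy interlacing, $\operatorname{rank}\Pi\le m$ and $\tr(H\Pi)\ge m\Lambda_m/(2n)-\frac14$. Lemma~\ref{normal}(ii) with $P=\rho\Pi$ gives problems of dimension at most $m+1$ for which
\[
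\lim_{\rho\uparrow1}\Delta(S)\ge\frac{\Lambda_m}4-\frac{\Lambda_m}{4n}-\frac14-\frac mn>\frac{\Lambda_m}4-\frac78 ,
\]
where we used $\Lambda_m\le1/\sin\theta_1\le m$. This proves (iv). Relation \eqref{law} follows from (iii), (iv), and $d_\lambda\le\min(p,\dim\HH)$. $\blacksquare$

\subsection{Proof of Proposition \ref{order}}\label{a3}

\noindent{\bf Part (i).} Let $\Gamma$ be the Gram matrix of the covariates, $R:=(\Gamma+\lambda\Id)^{-1}$, and let $\mathbf b$ be the ridge coefficient of the full model. Deleting $x_j$ replaces $\mathbf b$ by $\mathbf b-(b_j/R_{jj})R\mathbf e_j$ and raises the penalized objective by $b_j^2/R_{jj}$. Since the error is the objective minus the penalty, it changes by
\[
E_j=\frac{b_j^2}{R_{jj}}+\frac{2\lambda b_j(R\mathbf b)_j}{R_{jj}}-\frac{\lambda b_j^2(R^2)_{jj}}{R_{jj}^2}\ge\frac{2\lambda b_j(R\mathbf b)_j}{R_{jj}},
\]
where we used $\lambda R^2\preceq R$. Hence $\sum_jR_{jj}E_j\ge2\lambda\mathbf b^\top R\mathbf b\ge0$, and $E_j\ge0$ for some $j$. Place that covariate last and repeat the argument with the others.

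\medskip

\noindent{\bf Part (ii).} Let $m$ be even. Take from Theorem~\ref{main}(iv) a problem $y,x_1,\dots,x_m$ and a set $S$ with $\Delta(S)=\Asc(T)\ge\Lambda_{m/2}/4-1$. Put $p:=m^3$ and $L:=p-m$, and adjoin orthonormal vectors $e_1,\dots,e_L\perp\HH$. Keep $y$ and consider covariates of two kinds:
\[
x_i+M'e_{L-m+i}\quad(1\le i\le m),\qquad M\sum_{r=1}^L(\epsilon l)^{r-1}e_r\quad(1\le l\le L).
\]
Fix $0\le k\le m$ and a model that contains all the covariates of the first kind and any $L-m+k$ of the second. We take three successive limits. As $M\to\infty$, the span of the latter covariates is projected out, as in Remark~\ref{standard}. As $\epsilon\to0$, taking divided differences shows that this span converges to that of $e_1,\dots,e_{L-m+k}$. We are left with $x_1,\dots,x_k$ and with the covariates $x_i+M'e_{L-m+i}$, $i>k$. By the normal equations, the coefficients of these last covariates are $O(M'^{-2})$. The error therefore tends to $T_k$ as $M'\to\infty$.

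There are finitely many such models, so we may fix $M'$, $\epsilon$, and $M$ for which each has error within $1/(2m)$ of the corresponding $T_k$.

In a uniformly random ordering, the last $m$ covariates are all of the second kind with probability at least $1-m^2/p=1-1/m$. On this event, the increments at the steps $p-m+k$, $k\in S$, add up to at least $\Delta(S)-1$. They always add up to at least $-m$. Since $0\le\Delta(S)\le m$, their expected sum is at least $\Delta(S)-3\ge\frac1{6\pi}\log p-C$. $\blacksquare$

\subsection{Proof of Proposition \ref{lasso}}\label{a4}

Let $y=(1,0)$ and $\epsilon:=p^{-1/2}$, and define
\[
\varphi_k:=\frac\pi4+\frac{(-1)^k\epsilon}2,\quad \rho_k:=\frac{1}{5\cos^k\epsilon},\quad u_k:=\rho_k(\cos\varphi_k,\sin\varphi_k),\quad x_k:=\frac{\lambda u_k}{\langle u_k,y-u_k\rangle}.
\]
Since $\cos^p\epsilon\ge(1-\epsilon^2/2)^p\ge\frac12$, we have $\frac15\le\rho_k\le\frac25$. Both $\cos\varphi_k$ and $\sin\varphi_k$ exceed $\frac25$. For $k\le l$ it follows that $\langle u_k,y-u_l\rangle>0$, and the choice of $\rho_k$ gives $\langle u_k,u_l\rangle\ge\|u_k\|^2$. Thus $0<\langle x_k,y-u_l\rangle\le\lambda$, with equality for $k=l$. These are the lasso optimality conditions for the fit $u_l$, a positive multiple of $x_l$, in the model with $l$ covariates.

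Hence $T_k=1-2\rho_k\cos\varphi_k+\rho_k^2$ for $k\ge1$. For even $k\geq2$,
\[
T_k-T_{k-1}\ge2\rho_k\big(\cos\epsilon\cos\varphi_{k-1}-\cos(\varphi_{k-1}+\epsilon)\big)=2\rho_k\sin\epsilon\sin\varphi_{k-1}\ge\frac\epsilon7,
\]
because $\sin\epsilon\ge0.9\,\epsilon$. There are at least $p/3$ such steps. $\blacksquare$

\subsection{Proof of Theorem \ref{curves}}\label{a5}

The Hilbert space $V:=V([0,1])$ has the reproducing kernel $\kappa_t(s)=\min(s,t)-st$. By \eqref{bridge}, the assignment $\mathbf z_k\mapsto\kappa_{J_k}$ extends to an isometry between the spans of these vectors, and $2T_k-J_k-J_k^2=\mathbf z_k^\top(2P-\Id)\mathbf z_k$. Every normalized problem therefore satisfies
\begin{equation}\label{U}
2T_k-J_k-J_k^2=\langle\kappa_{J_k},U\kappa_{J_k}\rangle_V,\qquad0\le k\le p,
\end{equation}
for some self-adjoint operator $U$ on $V$ with $\|U\|\le1$.

Conversely, suppose that $1=J_0\ge\dots\ge J_p>0$ and that \eqref{U} holds with $\|U\|<1$. Choose $\mathbf c$ according to \eqref{nf}. Transfer the compression of $U$ to the span of the $\mathbf z_k$, and extend it by zero to an operator $U'$ on $\mathbf c^\perp$. Lemma~\ref{normal}(ii), with $P=(\Id+U')/2$ on $\mathbf c^\perp$, produces a problem with these $J_k$ and $T_k$.

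\medskip

\noindent{\bf Part (i).} We show that $g(t):=\langle\kappa_t,U\kappa_t\rangle_V$ belongs to $\mathcal G(C)$. For a dyadic interval $I\subset[0,1]$, let $\phi_I$ be the tent on $I$ with slopes $\pm|I|^{-1/2}$. The derivatives of these tents are the Haar functions, so the tents form an orthonormal basis of $V$ and $\kappa_t=\sum_I\phi_I(t)\phi_I$. Moreover, $\sum_I\phi_I(t)<\infty$, and $\phi_I\phi_{I'}=0$ unless $I$ and $I'$ are nested. Writing $U_{II'}$ for the matrix of $U$ in this basis, we obtain
\[
g=\sum_I\phi_I\psi_I,\qquad \psi_I:=U_{II}\phi_I+2\sum_{I'\subsetneq I}U_{II'}\phi_{I'}\in V(I),\qquad\|\psi_I\|_V\le2 .
\]
The product rule and \eqref{sup} give $\|\phi_I\psi_I\|_V\le2|I|^{1/2}$. This takes care of the intervals that contain neither $0$ nor $1$.

Let $\widetilde g$ be the sum of the remaining terms. Consider the members $L$ of $\mathcal I$ of the form $[h,3h]$ or $[1-3h,1-h]$. They carry a piecewise linear partition of unity on $(0,1)$, with $\chi_L\in V(L)$, $0\le\chi_L\le1$, and $|\chi_L'|\le2/h$. If a remaining interval $I$ meets the interior of $L$, then $|I|\ge h$. Since $\phi_I$ and $\psi_I$ vanish at $0$ and $1$, on $L$ we have $|\phi_I|\le3h|I|^{-1/2}$ and $|\psi_I|\le2\sqrt{3h}$. The product rule now yields
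\[
\|\chi_L\phi_I\psi_I\|_V\le Ch|I|^{-1/2}.
\]
There are at most two remaining intervals of each length, so $\|\chi_L\widetilde g\|_V\le Ch^{1/2}$. Hence $\widetilde g=\sum_L\chi_L\widetilde g$ is also of the form \eqref{class}.

\medskip

\noindent{\bf Part (ii).} We argue by duality. Given real numbers $w_0,\dots,w_p$, put
\[
w(u):=\sum_kw_ku(J_k),\qquad M:=\sum_kw_k\kappa_{J_k}\kappa_{J_k}^\top,\qquad a(I):=\max\{w(u): u\in V(I),\ \|u\|_V^2\le|I|\}.
\]
Then $\langle u,Mv\rangle_V=w(uv)$. The sum $\sum_{I\in\mathcal I}a(I)$ is finite by \eqref{sup}, and
\begin{equation}\label{mono}
a(I')\le(|I'|/|I|)^{1/2}a(I)\qquad\text{whenever }I'\subset I .
\end{equation}
We need the auxiliary estimate
\begin{equation}\label{trace}
\sum_{I\in\mathcal I}a(I)\le C_0\|M\|_1 ,
\end{equation}
with an absolute constant $C_0$. Trace class conditions for operators of this kind are studied in \cite{AJPR,EK,LRW}, and the method of counting disjoint intervals is classical for Volterra operators \cite{EEH}. We claim no novelty for \eqref{trace} and prove it in three steps. For $I=[t-h,t+h]\in\mathcal I$, we call $h$ the radius and write $I^*:=[t-\frac32h,t+\frac32h]\subset(0,1)$.

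\emph{Step 1: separated intervals give singular values.} Let $v_I$ attain $a(I)$. Let $u_I\in V(I^*)$ be the trapezoid that equals one on $I$, so that $\|u_I\|_V^2=4/h$. Then $\langle u_I,Mv_I\rangle_V=a(I)$ and $\|u_I\|_V\|v_I\|_V\le\sqrt8$. The compression of $M$ to $V(I^*)$ thus has norm at least $a(I)/3$. For pairwise disjoint $I^*$, these spaces are orthogonal and the compression to their sum is block diagonal. Hence $r$ such intervals with $a(I)\ge\delta$ force $s_r(M)\ge\delta/3$.

\emph{Step 2: reduction to good intervals.} The \emph{neighbors} of $I$ are the members of $\mathcal I$ of radius $h/4$ whose centers lie within $2h$ of $t$. An interval is a neighbor of at most five others. Call $I$ \emph{good} if $a(\widetilde I)\le10a(I)$ for all its neighbors $\widetilde I$. The intervals that are not good contribute at most $\frac5{10}\sum_Ia(I)$, and so
\[
\sum_Ia(I)\le2\sum_{I\ \rm good}a(I).
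\]

\emph{Step 3: good intervals have bounded overlap.} Let $\mathcal F_\delta$ be the finite family of good intervals with $\delta\le a(I)<2\delta$. Suppose that $I,I'\in\mathcal F_\delta$ have radii $h\ge h'$ and that $I^*$ meets $I'^*$. If $h'\le h/16$, then
\[
I'\subset[t-\tfrac74h,\,t+\tfrac74h]\subset[\tfrac14h,\,1-\tfrac14h],\qquad|I'|\le h/8,
\]
so $I'$ lies in a neighbor of $I$. By \eqref{mono}, $\delta\le(4h'/h)^{1/2}\,20\delta$. In all cases, therefore, $h'\ge h/1600$. For a given $I$, the number of such $I'$ is thus at most an absolute constant $K$.

Repeatedly select a largest member of $\mathcal F_\delta$ and discard those whose enlargements meet its own. This yields at least $\#\mathcal F_\delta/K$ intervals with disjoint enlargements. By Step 1, $\#\mathcal F_\delta\le K\,\#\{r:s_r(M)\ge\delta/3\}$. Summing over $\delta\in2^{\mathbb Z}$,
\[
\sum_{I\ \rm good}a(I)\le2K\sum_r\sum_{\delta\le3s_r(M)}\delta\le12K\|M\|_1,
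\]
which proves \eqref{trace}.

Now let $\tau_0:=1/(2C_0)$ and $g\in\mathcal G(\tau_0)$. For every choice of the $w_k$,
\[
\sum_kw_kg(J_k)=\sum_Iw(g_I)\le\tau_0\sum_Ia(I)\le\tfrac12\|M\|_1 .
\]
The right hand side is the support function of the compact convex set of the vectors $(\langle\kappa_{J_k},U\kappa_{J_k}\rangle_V)_k$, with $U$ self-adjoint and $\|U\|\le\frac12$. Hence $(g(J_k))_k$ belongs to that set. The numbers \eqref{curve} thus satisfy \eqref{U} with $\|U\|<1$, as required. $\blacksquare$

\subsection{Proof of Theorem \ref{sizes}}\label{a6}

We refer to the indices $m_{r-1}<i\le m_r$ as the group $r$.

\medskip

\noindent{\bf Part (i).} Let $S_r$ be the set of the steps $k_i$ with $i$ in the group $r$, and let $\beta_r:=\sum_{k\in S_r}c_k^2$. Since $S_r$ has at most $m_r$ elements, \eqref{local} gives $D_r\le\frac12\Lambda_{m_r}\sqrt{\beta_r}\le C2^r\sqrt{\beta_r}$. The sets $S_r$ are disjoint, so $F(\delta)^2\le C\sum_r\beta_r\le C$.

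\medskip

\noindent{\bf Part (ii).} Suppose that $F(\delta)\le\eta\le2^{-8}$. We construct a function in $\mathcal G(C\sqrt\eta)$ that has one tent for each $\delta_i$.

\emph{The tents.} Put $\alpha_r:=2^{-r}(1+D_r/\eta)$, so that
\[
2^{-r}\le\alpha_r\le2,\qquad\sum_r\alpha_r^2\le5,\qquad D_r\le\eta2^r\min(1,\alpha_r).
\]
To each $i$ in the group $r$ we assign a tent of height $4\delta_i$ and slopes $\pm\rho_r$, where $\rho_r:=12\cdot2^r/\alpha_r\ge6$. Its base has length $8\delta_i/\rho_r$ and its squared $V$-norm is $8\rho_r\delta_i$. All the bases together have length at most $\frac23\eta\sum_r\alpha_r^2\le4\eta$.

\emph{The bundles.} Let $\nu_r:=\lfloor2^{r-2}\rfloor$, $n_r:=2^{\nu_r}$, and $\ell_r:=2^{-5}/n_r$. For $r\ge2$ we have $n_r=m_{r-2}\ge2^{r-1}$ and $n_r^2=m_{r-1}$. Since the list is nonincreasing, each entry in such a group satisfies
\[
\delta_i\le\frac{D_0+\dots+D_{r-1}}{m_{r-1}}\le\frac{\eta2^r}{n_r^2}\le\frac{2\eta2^r\alpha_r}{n_r}.
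\]
Distribute the group into $n_r$ bundles, always adding the next entry to a bundle of smallest sum. The sum of each bundle is at most the average plus one entry, and hence at most $3\eta2^r\alpha_r/n_r$. This bound also holds for $r=0,1$, where there is a single bundle. The tents of a bundle therefore have total base at most $2\eta\alpha_r^2/n_r\le\ell_r$ and total squared norm at most $288\,\eta4^r/n_r=C\eta4^r\ell_r$.

\emph{The placement.} Proceeding by increasing $r$, we place the even groups in $[\frac14,\frac12]$ and the odd groups in $[\frac12,\frac34]$. Each bundle receives its own dyadic cell of length $\ell_r$, whose interior meets no earlier tent, and its tents are laid side by side in that cell. This is clearly possible for $r=0,1$. For $r\ge2$, the relevant interval has $8n_r$ cells and contains at most $m_{r-2}=n_r$ earlier tents. These meet the interiors of at most $2n_r+4\eta/\ell_r\le3n_r$ cells, so enough cells are free.

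\emph{The decomposition.} Let $g_r$ be the sum of the tents of the group $r$, and let $g:=\sum_rg_r$. For every dyadic interval $I$ with $|I|\ge\ell_r$, the restriction $g_r\mathbf 1_I$ belongs to $V(I)$ and has norm at most $C\sqrt\eta\,2^r|I|^{1/2}$. Let $\mathcal N_r$ be the set of the integers in $[\nu_r/2,\nu_r]$. It has at least $2^{r-3}$ elements, and
\[
g_r=\sum_{\nu\in\mathcal N_r}\ \sum_{|I|=2^{-5-\nu}}\frac{g_r\mathbf 1_I}{\#\mathcal N_r},
\]
where $I$ runs over the dyadic subintervals of the interval that holds the group. The sets $\mathcal N_r$ with $r$ of a given parity are disjoint, so no $I$ is used twice. It follows that $g\in\mathcal G(C\sqrt\eta)$.

Fix $\eta=\eta_0$ so small that $g\in\mathcal G(\tau_0)$. Apply Theorem~\ref{curves}(ii), taking as $J_1>\dots>J_p$ the endpoints and midpoints of the bases of the tents. Consider the step from the right endpoint of the $i$th base to its midpoint. The value of $g$ increases by $4\delta_i$. The objective $J$ decreases by $4\delta_i/\rho_r\le2\delta_i/3$, so $J+J^2$ decreases by at most $2\delta_i$. By \eqref{curve}, the error rises by at least $\delta_i$. $\blacksquare$

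\end{document}
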